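# SetSketch: One Identity for Cardinality and Joint Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Ertl's SetSketch supports both the counting of distinct elements and the comparison of sets. Its analysis treats the two tasks by separate series calculations and controls their errors with six lemmas. We give a shorter proof based on the expected value of one register as a function of the cardinality. The probability that one register exceeds another is a difference of two values of this function. The same probability also gives the Laplace transform of the statistic used for counting. One lemma, which compares the function with a logarithm, then settles both tasks. The data structure and the error constants are unchanged, and the estimate for the first two moments extends to all integer moments and all bases.

## 1 Introduction

A set sketch replaces a large set by a short array of registers from which its size and its overlap with other sets can be estimated. SetSketch [1] has a base $b>1$ that moves it between MinHash ($b\to1$) and HyperLogLog ($b=2$). Its analysis provides three guarantees.

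**Cardinality estimation:** A harmonic mean of $m$ registers is asymptotically almost unbiased, with relative variance close to $\frac1m\big(\frac{b+1}{b-1}\log b-1\big)$.

**Joint estimation:** The probability that a register of one sketch exceeds its counterpart in another has a closed form, up to a relative error below $10^{-5}$ for $b\le2$. The resulting log-likelihood for the Jaccard similarity is concave for $b\le e$ and has an explicit Fisher information.

**Locality sensitivity:** Up to an absolute error of the same size, the collision probability lies between two explicit functions of the Jaccard similarity.

The paper [1] has no numbered theorem. We take its main theorem to be these results of its Section 3, with the error bounds of its appendix, and state them as Theorem 1. Lemma numbers of [1] refer to the extended version.

### 1.1 Motivation and Contributions

The proof in [1], which is the simplest one we know of, computes moments by summation by parts. For joint estimation it starts again from the bivariate distribution function of two registers. The resulting series are estimated by Fourier expansion, with gamma function identities and auxiliary inequalities fitted to each of the first two moments.

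We make two simplifications. First, both series calculations are replaced by the fact that integers $A$ and $B$ satisfy
$$\mathbf 1\{A>B\}=\max(A,B)-\max(A-1,B).\tag{1}$$
Second, all error bounds follow at once by grouping the factors of one product into blocks. We keep the Fourier expansion, because the error constants are essentially the size of its first harmonic. No result of [1] is assumed.

### 1.2 MinHash

MinHash [2] stores unrounded minima of hash values. Two minima agree with probability equal to the Jaccard similarity, by symmetry. SetSketch rounds the minima on a logarithmic scale, and this rounding is what makes an analysis necessary.

### 1.3 HyperLogLog

HyperLogLog was first analyzed with Mellin transforms and depoissonization [3]. Ertl [4] gave a shorter derivation in a Poisson model for $b=2$, including the approximate collision probability, which [1] generalizes.

Łukasiewicz and Uznański [5] and Pettie and Wang [6] obtain elementary analyses by using continuous registers or by offsetting the rounding grids. This removes the periodic error but changes the sketch. Gerin [7] proves elementary deviation inequalities for HyperLogLog, allowing a factor of 2 for the rounding. These three works concern cardinalities and do not give the error bounds needed here.

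### 1.4 Further Related Work

Fourier expansions for rounded Gumbel variables are classical, see Janson [8, Example 2.7]. The near-uniformity modulo 1 of the logarithm of an exponential variable is also studied in connection with Benford's law [9]. Our product (11) is a standard formula for the modulus of the gamma function [10, 5.8.3], whose short proof we include.

The expectation of (1) is a lattice version of the Williams–Daly–Zachary theorem of discrete choice, by which choice probabilities are derivatives of an expected maximum (see [11]). The difference of expectations in (4) below equals the series $\zeta_b$ of [1]. What we add is this interpretation of the series and the observation that it contains the cardinality result.

## 2 Methodology

Fix $a>0$ and $b>1$, and write $L=\log b$ and $c=1-1/b$. The registers of a finite nonempty set $S$ are
$$K_{Si}=\max_{d\in S}\,\lfloor1-\log_b h_i(d)\rfloor,\qquad i=1,\dots,m.$$
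For each $i$, the values $h_i(d)$ are independent and exponential with rate $a$. This covers both variants in [1]. In SetSketch1 the hash functions are also independent of each other. We drop $i$ when considering a single register.

For $|S|=n$, the variable $Y=a\min_{d\in S}h(d)$ is exponential with rate $n$, and $K_S\le k$ means $Y>ab^{-k}$. Hence
$$P(K_S\le k)=e^{-nab^{-k}}\quad(k\in\mathbb Z),\tag{2}$$
$$Y/b\le ab^{-K_S}<Y.\tag{3}$$
For any real $n>0$, we call an integer random variable with distribution (2) a *register of size $n$*. Its tails decay at least geometrically, so it has a finite mean, denoted by $\mu(n)$.

### 2.1 Comparing Two Registers

Two rules are immediate from (2). They are the design requirements from which [1] derives that distribution.

- The maximum of independent registers of sizes $t$ and $n$ is a register of size $n+t$.
- Subtracting 1 from a register of size $t$ gives a register of size $t/b$.

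Let $A$ and $B$ be independent registers of sizes $t$ and $n$. We compute $P(A>B)$ once by conditioning on $B$ and once by taking expectations in (1):
$$\boxed{\;1-\mathbb E\,e^{-t\,ab^{-B}}\;=\;P(A>B)\;=\;\mu(n+t)-\mu(n+t/b).\;}\tag{4}$$

### 2.2 The Expected Register Value

The only estimate we need is that $\mu$ has almost the same derivatives as $\log_b$. For integers $s\ge1$ put
$$\omega=\frac{2\pi}{L},\qquad \rho_s=\prod_{j\ge s}\Big(1+\frac{\omega^2}{j^2}\Big)^{-1/2}<1,\qquad \varepsilon_s=\frac{2\rho_s}{1-\rho_s}.$$
Then (see Lemma 1)
$$\mu^{(s)}(n)=\xi_s(n)\,\frac{d^s}{dn^s}\log_b n\qquad\text{with}\qquad|\xi_s(n)-1|\le\varepsilon_s.\tag{5}$$

Euler's product $\prod_{j\ge1}(1+\omega^2/j^2)=\sinh(\pi\omega)/(\pi\omega)$ gives
$$\varepsilon_1=\frac{2}{\sqrt{\sinh\big(\frac{2\pi^2}{L}\big)\frac{L}{2\pi^2}}-1},\qquad 
\varepsilon_2=\frac{2}{\sqrt{\sinh\big(\frac{2\pi^2}{L}\big)\frac{L^3}{2\pi^2(L^2+4\pi^2)}}-1}.$$
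These are exactly the constants of [1, Lemmas 8, 10, 11]. They increase with $b$, vanish as $b\to1$, and satisfy $\varepsilon_1<10^{-5}$ and $\varepsilon_2<10^{-4}$ for $b\le2$.

### 2.3 Parameter Configuration

Like [1], we analyze registers with unbounded range, while an implementation clips them to $\{0,\dots,q+1\}$. By (2) and the union bound,
$$P(\min\nolimits_iK_{Si}<0)\le me^{-ab},\qquad P(\max\nolimits_iK_{Si}>q+1)\le mnab^{-q-1}.$$
Both are at most $\delta$ if $a\ge\log(m/\delta)/b$, $q\ge\lfloor\log_b(mn_{\max}a/\delta)\rfloor$, and $1\le n\le n_{\max}$. This recovers [1, Lemmas 4, 5] for both variants at once.

## 3 Estimation

For finite nonempty sets $U$ and $V$ let
$$J=\frac{|U\cap V|}{|U\cup V|},\qquad u=\frac{|U|}{|U|+|V|},\qquad v=1-u.$$
Then $0\le J\le J_{\max}:=\min(u/v,v/u)$. Since $|U|+|V|=(1+J)|U\cup V|$, we have
$$x:=u-vJ=\frac{|U\setminus V|}{|U\cup V|},\qquad y:=v-uJ=\frac{|V\setminus U|}{|U\cup V|},\qquad x+y=1-J.$$
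Let $P_+$, $P_-$, $P_0$ be the probabilities of $K_U>K_V$, $K_U<K_V$, $K_U=K_V$. Let $D_+$, $D_-$, $D_0$ count these outcomes among the $m$ registers. Finally, define
$$p_b(z)=-\log_b(1-cz),\qquad p_+=p_b(x),\qquad p_-=p_b(y),\qquad p_0=1-p_+-p_-.$$

**Theorem 1** (Ertl [1]). *The following holds for all $a>0$ and $b>1$.*

*(i) If $|S|=n$, then for every integer $s\ge1$*
$$\mathbb E\,(ab^{-K_S})^s=\frac{(1-b^{-s})(s-1)!}{n^sL}\,\xi_s\qquad\text{with}\qquad|\xi_s-1|\le\varepsilon_s.\tag{6}$$
*For independent registers, the estimator $\hat n=mc\big/\big(aL\sum_ib^{-K_{Si}}\big)$ satisfies, as $m\to\infty$,*
$$\mathbb E\,\hat n\to\frac n{\xi_1},\qquad m\operatorname{Var}\hat n\to\frac{n^2}{\xi_1^2}\Big(\frac{b+1}{b-1}\,L\,\frac{\xi_2}{\xi_1^2}-1\Big).\tag{7}$$

*(ii) We have $p_0>0$ and*
$$|P_\pm-p_\pm|\le\varepsilon_1\,p_\pm.\tag{8}$$
*For fixed $u$ and $v$, consider $m$ independent trials with outcome probabilities $p_+,p_-,p_0$. If $b\le e$, the log-likelihood*
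$$\ell(J)=D_+\log p_++D_-\log p_-+D_0\log p_0$$
*is strictly concave on $[0,J_{\max}]$. For all $b$ and $J<J_{\max}$, the Fisher information is*
$$I(J)=\frac{mc^2}{L^2}\left(\frac{(vb^{p_+})^2}{p_+}+\frac{(ub^{p_-})^2}{p_-}+\frac{(vb^{p_+}+ub^{p_-})^2}{p_0}\right).\tag{9}$$

*(iii) We have $|P_0-p_0|\le\varepsilon_1(1-p_0)$ and*
$$\log_b\big(1+(b-1)J\big)\le p_0\le\log_b\Big(1+(b-1)J+\frac{(b-1)^2}{4b}(1-J)^2\Big).\tag{10}$$

Here $\log0=-\infty$, and terms of $\ell$ with zero count are omitted. In [1], the bound in (6) is proved for $s=1$, and for $s=2$ when $b\le e^{\sqrt2\pi}$. Formula (7) appears there with $\xi_1$ and $\xi_2$ approximated by 1. The next three subsections prove the three parts.

### 3.1 Cardinality Estimation

Let $Z=ab^{-K_S}$. By (3), all moments of $Z$ are finite. We may therefore differentiate the outer sides of (4) $s$ times in $t$ and let $t\downarrow0$, which gives
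$$(-1)^{s-1}\,\mathbb EZ^s=(1-b^{-s})\,\mu^{(s)}(n).$$
Since the $s$-th derivative of $\log_bn$ is $(-1)^{s-1}(s-1)!/(n^sL)$, (5) yields (6) with $\xi_s=\xi_s(n)$.

The estimator is $\hat n=c/(L\bar Z)$, where $\bar Z$ is the average of $m$ independent copies of $Z$. The delta method (see Lemma 2) gives
$$\mathbb E\,\hat n\to\frac{c}{L\,\mathbb EZ},\qquad m\operatorname{Var}\hat n\to\Big(\frac{c}{L\,\mathbb EZ}\Big)^2\Big(\frac{\mathbb EZ^2}{(\mathbb EZ)^2}-1\Big).$$
Inserting (6) for $s=1,2$ proves (7).

### 3.2 Joint Estimation

If $U\subseteq V$, then $P_+=p_+=0$. Otherwise, $K_U>K_V$ holds exactly when $K_{U\setminus V}>K_V$, since an element of $V$ cannot produce a value above $K_V$. The last two registers are independent. With $N=|U\cup V|$, their sizes are $xN$ and $(1-x)N$. By (4) and (5),
$$P_+=\mu(N)-\mu\big((1-cx)N\big)=\int_{(1-cx)N}^{N}\xi_1(r)\,\frac{dr}{rL}.$$
With 1 in place of $\xi_1$, the integral equals $p_b(x)$. This proves (8) for $P_+$, and $P_-$ is symmetric.

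The function $p_b$ is strictly convex with $p_b(0)=0$ and $p_b(1)=1$, so $p_b(z)<z$ on $(0,1)$. As $x,y\in[0,1)$ and $x+y\le1$, it follows that $p_0>0$. The concavity of $\ell$ and formula (9) follow by differentiating $p_b$ (see Lemma 3).

### 3.3 Locality Sensitivity

Adding the two bounds in (8) gives $|P_0-p_0|\le\varepsilon_1(p_++p_-)=\varepsilon_1(1-p_0)$. A convex function that vanishes at 0 is superadditive on nonnegative arguments. Together with Jensen's inequality and $x+y=1-J$, this gives
$$1-p_b(1-J)\le p_0\le1-2p_b\Big(\frac{1-J}2\Big).$$
The outer sides are $\log_b\big(b(1-c(1-J))\big)$ and $\log_b\big(b(1-c(1-J)/2)^2\big)$. Expanding with $bc=b-1$ gives (10) and completes the proof of Theorem 1. ∎

## 4 Comparison

### 4.1 MinHash

As $b\to1$, we have $c/L\to1$ and $(p_+,p_-,p_0)\to(x,y,J)$, which are the exact probabilities for MinHash. Put $\alpha=u^2(D_0+D_-)$ and $\beta=v^2(D_0+D_+)$. The maximum likelihood estimate and the Fisher information of the limiting model are given by (see Lemma 4)
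$$\hat J=\frac{\alpha+\beta-\sqrt{(\alpha-\beta)^2+4u^2v^2D_+D_-}}{2muv},\qquad 
\frac1{I(J)}=\frac{J(1-J)}m\Big(1-\frac{(u-v)^2J}{uv(1-J)^2}\Big).$$
These are the formulas of [1, Section 4.1]. In particular, $1/I(J)$ is at most the variance $J(1-J)/m$ of the usual MinHash estimator.

### 4.2 The Original Proof

The table shows which steps have been replaced. Lemmas 3 and 4 below are routine, and only streamline the corresponding calculations of [1].

| Step | In [1] | Here |
|---|---|---|
| Comparison probabilities | Bivariate distribution function, summed over all levels | Identity (4) |
| Moments | Separate summation by parts | Derivatives of (4) |
| Error bounds | Lemmas 6–11 | Lemma 1 |
| Positivity and collision bounds | Lemmas 13 and 16 | Convexity of $p_b$ |

The constants leave little room for a cruder argument. In the proof of Lemma 1, the first harmonic has amplitude $2\rho_s$, and the others contribute at most $2\rho_s^2/(1-\rho_s)$. Therefore $\sup_{n>0}|\xi_s(n)-1|\ge(1-2\rho_s)\varepsilon_s$.

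The paper [1] also uses $I(J)^{-1/2}$ to predict the actual error of the joint estimator, and applies the estimators to sketches with dependent registers. These uses rest there on model approximations and experiments. They are not part of Theorem 1, and we make no claim about them.

## 5 Conclusion

Merging and shifting, the two operations that determine the SetSketch distribution, also carry its analysis. Through (1), they express the comparison probabilities and all moments of the counting statistic in terms of the mean of one register. The estimation guarantees then follow by replacing that mean with a logarithm, at a cost bounded by a single lemma.

## References

[1] O. Ertl. SetSketch: Filling the gap between MinHash and HyperLogLog. Extended version, arXiv:2101.00314, 2021.

[2] A. Z. Broder. On the resemblance and containment of documents. *Compression and Complexity of Sequences*, 1997.

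[3] P. Flajolet, É. Fusy, O. Gandouet, and F. Meunier. HyperLogLog: the analysis of a near-optimal cardinality estimation algorithm. *Conference on Analysis of Algorithms*, 2007.

[4] O. Ertl. New cardinality estimation algorithms for HyperLogLog sketches. arXiv:1702.01284, 2017.

[5] A. Łukasiewicz and P. Uznański. Cardinality estimation using Gumbel distribution. arXiv:2008.07590, 2020.

[6] S. Pettie and D. Wang. Simpler and better cardinality estimators for HyperLogLog and PCSA. arXiv:2208.10578, 2022.

[7] L. Gerin. HyperLogLog for probabilists. arXiv:2607.22063, 2026.

[8] S. Janson. Rounding of continuous random variables and oscillatory asymptotics. *Annals of Probability* 34(5):1807–1826, 2006.

[9] S. J. Miller and M. J. Nigrini. Order statistics and Benford's law. arXiv:math/0601344, 2006.

[10] *NIST Digital Library of Mathematical Functions*, Section 5.8.

[11] M. Fosgerau, D. McFadden, and M. Bierlaire. Choice probability generating functions. NBER Working Paper 17970, 2012.

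## A Proofs

Throughout, $G_j$ denotes a sum of $j$ independent exponential variables with rate 1. Its density is $g^{j-1}e^{-g}/(j-1)!$ for $g>0$.

**Lemma 1.** *The function $\mu$ is smooth, and (5) holds for all $b>1$, $n>0$, and integers $s\ge1$.*

*Proof.* By (2) and the tail sum formula, $\mu(n)=\sum_{k\in\mathbb Z}\big(\mathbf 1\{k\ge0\}-e^{-nab^{-k}}\big)$. The terms and their derivatives decay at least geometrically as $k\to\pm\infty$, locally uniformly in $n$. Termwise differentiation therefore gives $\xi_s(n)=f(\log_b(na))$ with
$$f(z)=\frac{L}{(s-1)!}\sum_{k\in\mathbb Z}b^{s(z-k)}e^{-b^{z-k}}.$$
This continuous 1-periodic function is the density of $\log_bG_s$ modulo 1. Its $l$-th Fourier coefficient is thus $\varphi_s(-l\omega)$, where $\varphi_j(t)=\mathbb E\,G_j^{\,\mathrm it}$.

Integration by parts gives $\varphi_{j+1}(t)=(1+\mathrm it/j)\varphi_j(t)$. The law of large numbers gives $|\varphi_j(t)|=|\mathbb E(G_j/j)^{\mathrm it}|\to1$ as $j\to\infty$. Hence
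$$|\varphi_s(t)|^{-2}=\prod_{k\ge s}\Big(1+\frac{t^2}{k^2}\Big).\tag{11}$$

Fix $l\ge1$ and consider the disjoint blocks $l(j-1)<k\le lj$ for $j\ge s$. Each consists of $l$ integers $k\ge s$, all satisfying $l/k\ge1/j$. The factors outside the blocks are at least 1, so
$$|\varphi_s(\pm l\omega)|^{-2}\ge\prod_{j\ge s}\Big(1+\frac{\omega^2}{j^2}\Big)^{l}=\rho_s^{-2l}.$$
The Fourier series of $f$ therefore converges absolutely, and hence to $f$. Its constant term is 1, so $|f-1|\le2\sum_{l\ge1}\rho_s^l=\varepsilon_s$. ∎

The next lemma is the delta method invoked in [1]. We include a proof because its usual statement gives only convergence in distribution.

**Lemma 2.** *Let $Z=ab^{-K_S}$ have mean $M$ and variance $\sigma^2$, and let $\bar Z$ be the average of $m$ independent copies. Then $\mathbb E(1/\bar Z)\to1/M$ and $m\operatorname{Var}(1/\bar Z)\to\sigma^2/M^4$.*

*Proof.* By the central limit theorem and Slutsky's lemma,
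$$W_m:=\sqrt m\Big(\frac1{\bar Z}-\frac1M\Big)=\sqrt m\,(M-\bar Z)\cdot\frac1{M\bar Z}$$
converges in distribution to $\mathcal N(0,\sigma^2/M^4)$. The first factor on the right is bounded in $L^4$ because $\mathbb EZ^4<\infty$. By (3), $\bar Z\ge G_m/(nbm)$ with $G_m=n\sum_iY_i$. Since $\mathbb E(m/G_m)^{12}=m^{12}/\prod_{j=1}^{12}(m-j)$, the second factor is bounded in $L^{12}$ for $m\ge13$. By Hölder's inequality $W_m$ is bounded in $L^3$, so its first two moments converge to those of the limit. ∎

**Lemma 3.** *The Fisher information in Theorem 1(ii) is (9), and $\ell$ is strictly concave if $b\le e$.*

*Proof.* We have $p_b'=(c/L)\,b^{p_b}$. The derivatives with respect to $J$ are therefore
$$p_+'=-\frac cL\,vb^{p_+},\qquad p_-'=-\frac cL\,ub^{p_-},\qquad p_0'=-p_+'-p_-'.$$
One trial has information $\sum_{j\in\{+,-,0\}}(p_j')^2/p_j$ by definition, and information adds over independent trials. This gives (9).

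For $0<z\le1$ put $w=Lp_b(z)$. It increases with $z$ and lies in $(0,1]$ if $b\le e$. Then $(\log p_b)'(z)=ce^w/w$ is strictly decreasing, so $\log p_+$ and $\log p_-$ are strictly concave in $J$. The function $p_0$ is positive by Section 3.2, and strictly concave because $p_b$ is strictly convex. Hence $\log p_0$ is strictly concave too. At least one of the three counts is positive, which proves the claim. ∎

**Lemma 4.** *For the probabilities $(x,y,J)$, the log-likelihood on $[0,J_{\max}]$ is maximized at the value $\hat J$ of Section 4.1. The formula for $I(J)$ given there holds for $0<J<J_{\max}$.*

*Proof.* On $(0,J_{\max})$ we have $\ell'(J)=Q(J)/(Jxy)$, where
$$Q(J)=D_0xy-D_+vJy-D_-uJx=muvJ^2-(\alpha+\beta)J+D_0uv.$$
The first form shows that $Q(0)\ge0\ge Q(J_{\max})$, because $xy=0$ at $J_{\max}$. So the smaller root of this convex quadratic lies in $[0,J_{\max}]$, and the larger root is at least $J_{\max}$. Thus $\ell$ increases up to the smaller root and decreases after it. That root is $\hat J$, since $(D_0+D_-)(D_0+D_+)-mD_0=D_+D_-$.

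Using $u+v=1$, we also have
$$\frac{I(J)}m=\Big(\frac{v^2}x+\frac vJ\Big)+\Big(\frac{u^2}y+\frac uJ\Big)=\frac{uv}{Jx}+\frac{uv}{Jy}=\frac{uv(1-J)}{Jxy}.$$
Substituting $xy=uv(1-J)^2-(u-v)^2J$ finishes the proof. ∎
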